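# Spectral Ensemble Clustering of *r* Basic Partitions Has Approximation Threshold *r* under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral Ensemble Clustering (SEC) fuses $r$ basic partitions into $K$ clusters by maximizing the normalized association of their co-association matrix. Its equivalence with weighted K-means gives a fast heuristic, but no guarantee on the consensus found. We determine the best possible guarantee in terms of $r$. A polynomial-time algorithm that cuts all its clusters but one out of a single basic partition always attains $1/r$ of the optimum. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for every fixed $r\ge2$, no polynomial-time algorithm attains a larger fraction for all $K$. This holds even when a nearly perfect consensus exists. Under the same assumptions, the best ratio for fixed $r\le K$ is $\Theta(r\log(2K/r)/\log K)$ when the instance weights agree up to a constant factor, and is at most $O(\log\log K)$ times larger in general. Finally, we prove unconditionally that the worst-case gap between the eigenvector relaxation and the discrete optimum is exactly $r$ for equal weights, and is $\Theta(\log K)$ for two basic partitions with arbitrary weights.

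**Index Terms**—Consensus clustering, co-association matrix, weighted K-means, hardness of approximation, small-set expansion

## 1 Introduction

Consensus clustering combines several basic partitions of a data set into one. Its premise is that fusing the partitions achieves more than relying on any one of them. For the classical median partition objective this premise is a theorem: the best input partition is a 2-approximation, and efficient fusion algorithms do considerably better [2], [3].

Many practical methods instead partition the graph given by the co-association matrix [4]. Liu, Wu, Liu, Tao and Fu [1] proposed Spectral Ensemble Clustering (SEC), which applies the normalized-cut criterion to this matrix. They showed that SEC has the same optimizers as a weighted K-means problem, and that its objective is a sum of $r$ utilities, one for each basic partition. They then solved it by K-means iterations.

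These results leave open how close to the optimum an efficient algorithm can get. Since the objective has $r$ terms, optimizing one term should give about $1/r$ of it. One would expect an algorithm that really fuses the partitions to do much better, at least when they support a nearly perfect consensus.

We show that in the worst case this expectation fails. Our contributions are as follows. First, we give an $r$-approximation whose clusters, except for a remainder, lie inside the clusters of one basic partition. Second, we prove that under the Small-Set Expansion Hypothesis (SSEH) the ratio $r$ is optimal as $K$ grows, for every $r\ge2$. The same lower bound holds for the category utility. Third, for $r\le K$ and comparable instance weights, we determine under SSEH how the best ratio depends on both $r$ and $K$, up to constants. Fourth, we construct ensembles that show, with no complexity assumption, how far the eigenvector relaxation of SEC can be from its discrete form.

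## 2 Related Work

This section places the results among earlier work and credits the ideas that we borrow.

### 2.1 Ensemble Clustering

The median partition problem is APX-hard already for three inputs [5]. It has a $4/3$-approximation [2], recently improved to $1.21+\epsilon$ [3]. The category utility [6] leads to K-means-based consensus clustering [7], of which SEC is a weighted relative. The published theory of SEC concerns robustness, generalization and consistency [1], [8]. We know of no published approximation threshold for it.

### 2.2 Normalized Association

Optimizing the normalized cut exactly is NP-hard [9], and its relation to weighted kernel K-means is due to Dhillon et al. [10]. When the number of clusters is unrestricted, normalized association has a constant-factor approximation [11]. Our results concern a prescribed $K$, as in SEC.

Our rounding lemma combines random hyperplanes [12], localization of the spectral embedding [13] and dyadic level sets [14]. The logarithmic gain at small correlation parallels the one for two-variable constraint satisfaction [15], [16]. One of our gap examples uses the noisy cube and squared inner products, as in [17].

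### 2.3 Small-Set Expansion

Raghavendra and Steurer [18] introduced SSEH, together with the reduction through randomly permuted tuples that we adapt. The closest result to ours is Theorem 3.5 of Raghavendra, Steurer and Tulsiani [19]. It shows that it is SSE-hard to distinguish graphs that split into many non-expanding sets from graphs that expand like Gaussian space up to an additive error.

That theorem does not settle our question, for two reasons. Its graphs are not co-association matrices of a prescribed number of partitions, whose basic clusters form cliques that do not expand well. Moreover, the additive error leaves tiny sets uncontrolled, while SEC counts a tiny cluster as much as a large one. We show that the cliques add only $1/r$ per cluster in the limit, and we remove tiny sets by accumulating them, as in [20], and contracting them. In place of the invariance principle we use a martingale and an entropy argument in the spirit of [21].

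## 3 Approximating SEC from One Basic Partition

Let $X$ be a set of $n$ instances, let $\Pi=\{\pi_1,\dots,\pi_r\}$ be basic partitions of $X$ with $r\ge2$, and let $2\le K\le n$. The clusters of the $\pi_i$ are called *basic clusters*. The entry $\mathbf S(x,y)$ of the co-association matrix counts the basic partitions that put $x$ and $y$ together. The weight of $x$ is $w(x)=\sum_y\mathbf S(x,y)$, and we write $w(C)=\sum_{x\in C}w(x)$ and $\mathbf D=\mathrm{diag}(w)$. An ensemble is *balanced* if all basic clusters have the same size, in which case all weights are equal. Throughout, $\log$ has base 2.

### 3.1 The Consensus Objective

SEC maximizes the normalized association
$$N(\pi)=\sum_{C\in\pi}a(C),\qquad a(C)=\frac1{w(C)}\sum_{x,y\in C}\mathbf S(x,y)\le1,$$
over partitions $\pi$ with $K$ clusters. The normalized cut of $\pi$ is $K-N(\pi)$. By Theorems 1 and 2 of [1], its weighted K-means cost is $\sum_x r/w(x)-N(\pi)$, and
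$$N=\sum_{i=1}^rN_i,\qquad N_i(\pi)=\sum_{C\in\pi}\sum_{c\in\pi_i}\frac{|C\cap c|^2}{w(C)},$$
where $N_i(\pi)/n$ is the utility of $\pi$ with respect to $\pi_i$.

Splitting a cluster never decreases any $N_i$, by the Cauchy–Schwarz inequality. We may therefore allow at most $K$ clusters, and every partition has $N(\pi)\ge N(\{X\})=1$. Let $\mathrm{OPT}\le K$ be the maximum of $N$. An algorithm has *ratio* $\alpha$ if its expected value is always at least $\mathrm{OPT}/\alpha$.

### 3.2 The One-Partition Algorithm

For a nonempty subset $A$ of a basic cluster, put $v(A)=|A|^2/w(A)$.

**Algorithm 1.** One-Partition Consensus

**Input:** basic partitions $\Pi$ and the cluster number $K$.
**Output:** a partition $\hat\pi$.

1. For each $i$, sort every cluster of $\pi_i$ by weight.
2. By dynamic programming, choose at most $K-1$ disjoint intervals of these lists that maximize $\sum_Av(A)$. Call the maximum $\Gamma_i$.
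3. Let $\hat\pi_i$ consist of these intervals and the set of remaining instances.
4. Return the $\hat\pi_i$ with the largest $N$.

All proofs are deferred to the appendices.

**Theorem 1.** *Algorithm 1 runs in polynomial time, and on every ensemble*
$$N(\hat\pi)\ \ge\ \frac{\sum_i\Gamma_i+r-1}{r}\ \ge\ \frac{\mathrm{OPT}+r-2}{r}\ \ge\ \frac{\mathrm{OPT}}r.$$

**Remark 1.** In forming $\hat\pi_i$, the algorithm sees the other basic partitions only through the weights. For equal weights, $\Gamma_i$ is attained by keeping the $K-1$ largest clusters of $\pi_i$ and merging the rest.

## 4 Limits of Efficient Fusion

For a regular graph on $V$, let $G$ be its random-walk matrix and let $\mu$ be the uniform measure. The expansion of $A\subseteq V$ is $1-\langle1_A,G1_A\rangle/\mu(A)$, with the inner product of $L^2(\mu)$.

**Hypothesis (SSEH [18]).** *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph. YES: some set of measure $\delta$ has expansion at most $\eta$. NO: every set of measure $\delta$ has expansion at least $1-\eta$.*

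We call a task *SSE-hard* if, under SSEH, a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$, and a randomized one implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Our reduction calls the algorithm polynomially many times, so the lower bounds concern finding partitions.

### 4.1 The Exact Threshold

**Theorem 2.** *Fix $r\ge2$, $\epsilon\in(0,1)$ and $K\ge(15/\epsilon)^{128/\epsilon}$. Given a balanced ensemble of $r$ basic partitions with $\mathrm{OPT}\ge(1-\epsilon)K$, it is SSE-hard to find a partition into $K$ clusters with*
$$N(\pi)>\Big(\frac1r+\epsilon\Big)K.$$
*Hence any constant ratio smaller than $r$ is SSE-hard for all sufficiently large $K$.*

**Remark 2.** The theorem covers the algorithm of [1] with any polynomial number of iterations and restarts. It also shows that the equivalence in [1] does not extend to approximate solutions. If each partition of a balanced ensemble has $q$ clusters, the K-means cost is $q-N(\pi)$. In our instances $q$ grows with the input, so every partition is a $(1+o(1))$-approximation for that cost.

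**Remark 3.** On balanced ensembles, the sum of the category utilities in Eq. (3) of [1] equals $(r/q)(N(\pi)-1)$. A ratio for $N-1$ is also a ratio for $N$, so the lower bound holds for the category utility too. Theorem 2 also rules out any constant ratio, uniform in $K$, for minimizing the normalized cut of just two basic partitions.

### 4.2 Dependence on the Cluster Number

Theorem 2 takes $K$ large. We next ask what fusion can gain when $K$ is closer to $r$. For $2\le r\le K$, put
$$\alpha(r,K)=\frac{r\ln(2K/r)}{\ln K},\qquad \Delta=\frac{\max_xw(x)}{\min_xw(x)}.$$

**Theorem 3.** *Fix $2\le r\le K$.*

*(a) Ratio $\alpha(r,K)/5000$ is SSE-hard, even on balanced ensembles.*

*(b) A randomized algorithm, polynomial in $n$ for fixed $r$ and $K$, has ratio*
$$O\big(\alpha(r,K)\cdot\min\{\log(2\Delta),\ \log\log(2K)\}\big),$$
*where the implied constant is absolute.*

**Remark 4.** For bounded $\Delta$, the best ratio is thus $\Theta(\alpha(r,K))$. For arbitrary weights, Algorithm 1 is optimal up to a constant as soon as $K\ge r^{1.01}$. An unbounded improvement over the ratio $r$ is possible only when $K\le r^{1+o(1)}$.

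## 5 Limits of the Spectral Relaxation

Spectral clustering replaces the partition matrix in Eq. (1) of [1] by an arbitrary matrix with orthonormal columns. The maximum of $N$ then becomes $\mathrm{REL}$, the sum of the $K$ largest eigenvalues of $\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$. For equal weights we also consider the Peng–Wei relaxation [22],
$$\mathrm{SDP}=\max\{\mathrm{tr}(\mathbf D^{-1}\mathbf S\mathbf Z):\ \mathbf Z\succeq0,\ \mathbf Z\ge0,\ \mathbf Z\mathbf 1=\mathbf 1,\ \mathrm{tr}\,\mathbf Z=K\},$$
which satisfies $\mathrm{OPT}\le\mathrm{SDP}\le\mathrm{REL}$. The next theorem is unconditional.

**Theorem 4.** *(a) If all weights are equal, then $\mathrm{REL}\le r\cdot\mathrm{OPT}$. For every $r\ge2$, $\epsilon>0$ and sufficiently large $K$, some balanced ensemble has $\mathrm{SDP}\ge(1-\epsilon)K$ and $\mathrm{OPT}\le(1/r+\epsilon)K$.*

*(b) For arbitrary weights, $\mathrm{REL}\le r(2+\ln K)\,\mathrm{OPT}$. For every $K\ge4$, some ensemble of two basic partitions has $\mathrm{REL}\ge\frac1{42}\lfloor\frac12\log K\rfloor\,\mathrm{OPT}$.*

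**Remark 5.** The instance weights are what separates SEC from consensus clustering with the category utility. They also change the quality of the relaxation. With two basic partitions, its gap is at most 2 for equal weights and unbounded in general, although Algorithm 1 has ratio 2 in both cases.

## 6 Conclusion

Under SSEH, the best approximation ratio for SEC over all cluster numbers is exactly $r$, and one basic partition suffices to attain it. For $r\le K$ we located the best ratio up to constants for comparable weights. For arbitrary weights a factor $O(\log\log K)$ remains open. These are worst-case results and do not contradict the experiments of [1]. They show that a better guarantee needs assumptions beyond balance and the existence of a nearly perfect consensus.

## Appendix A: Proof of Theorem 1

*Proof.* We first show that $\Gamma_i$ is the maximum of $\sum_A v(A)$ over all families of at most $K-1$ disjoint sets, each inside a cluster of $\pi_i$. Observe that
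$$v(A)=\max_z\sum_{x\in A}\big(2z-z^2w(x)\big).$$
Take an optimal family and a basic cluster $c$. Let $z_1,z_2,\dots$ be the maximizers for the sets inside $c$, and give the unused instances $z_0=0$. Reassign each $x\in c$ to the least index $l$ that maximizes $2z_l-z_l^2w(x)$. The total does not decrease. These expressions are affine in $w(x)$, so each index receives an interval. Optimal intervals are found by the usual dynamic program in $O(n^2K)$ arithmetic operations.

Let $C_1,\dots,C_K$ be an optimal partition. A ratio of sums is at most the largest ratio of corresponding terms, so
$$\frac{\sum_{c\in\pi_i}|C_k\cap c|^2}{w(C_k)}\le\max_{c\in\pi_i:\ c\cap C_k\neq\emptyset}v(C_k\cap c).$$
Summing over $k<K$ and all $i$ gives $\sum_i\Gamma_i\ge\mathrm{OPT}-a(C_K)\ge\mathrm{OPT}-1$.

Finally, let $\theta_j=N_j(\{X\})$, so that $\sum_j\theta_j=1$. We have $N_i(\hat\pi_i)\ge\Gamma_i$, and $N_j(\hat\pi_i)\ge\theta_j$ for $j\ne i$ by monotonicity under splitting. Thus $N(\hat\pi_i)\ge\Gamma_i+1-\theta_i$. Averaging over $i$ proves the theorem. □

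## Appendix B: Proof of Theorem 2

We prove a more general statement, which also gives Theorem 3(a).

**Theorem A1.** *Fix $r,K\ge2$, $\rho\in(0,1)$ and $\gamma>0$, and let $\sigma=\max\{1-12\rho,\,(1-\rho)/16\}$. Given a balanced ensemble of $r$ basic partitions with $\mathrm{OPT}\ge(K-1)\rho e^{\rho-1}-\gamma$, it is SSE-hard to find a partition into at most $K$ clusters with*
$$N(\pi)>\big(\sqrt{K/r}+5K^{(1-\sigma)/2}\big)^2.$$

In this appendix, measures and norms refer to uniform distributions.

### B.1 From Channels to Ensembles

A *channel* is a biregular bipartite multigraph on $\mathcal U\times\mathcal Y$. For a uniform edge $(u,y)$ and a function $h$ on $\mathcal U$, put $Th(y)=E[h(u)\mid y]$.

The *ensemble of the channel* has one instance $x=(u,e_1,\dots,e_r)$ for each $u\in\mathcal U$ and each $r$-tuple of edges at $u$. Its label in $\pi_i$ is the endpoint $y_i\in\mathcal Y$ of $e_i$. This ensemble is balanced. Hence $\mathbf D^{-1}\mathbf S$ is the average of the $r$ conditional expectations given $y_i$, and
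$$a(C)=\frac1{r\mu(C)}\sum_{i=1}^r\big\|E[1_C\mid y_i]\big\|^2.\tag{1}$$
In particular, the cluster $\{x:u\in A\}$ has value $\|T1_A\|^2/\mu(A)$.

**Lemma 1.** *For a partition $\pi=\{C_k\}$ with at most $K$ clusters, let $h_k(u)=\Pr[x\in C_k\mid u]$ and $\mu_k=\mu(C_k)$. Then*
$$\sqrt{N(\pi)}\le\sqrt{K/r}+\Big(\sum_k\|Th_k\|^2/\mu_k\Big)^{1/2}.$$

*Proof.* Fix $k$, and let $g=1_{C_k}-h_k(u)$ and $g_i=E[g\mid u,e_i]$. Given $u$, the $g_i$ are independent with mean zero, so they are orthogonal. Bessel's inequality gives $\sum_i\|g_i\|^2\le\|g\|^2\le\mu_k$. Since $E[1_{C_k}\mid y_i]=Th_k+E[g_i\mid y_i]$, Eq. (1) and Minkowski's inequality give
$$\sqrt{a(C_k)}\le\|Th_k\|/\sqrt{\mu_k}+1/\sqrt r.$$
Minkowski's inequality over $k$ completes the proof. □

### B.2 From Graphs to Channels

Let $G$ be an instance of SSEH with parameters $\eta$ and $\delta$. We may assume that $\delta|V|$ is an integer at least 2. A random set $A$ of measure $\delta$ then has $E\langle1_A,G1_A\rangle\ge\delta^2/2$. We may therefore also assume $\delta\le2\eta$, as otherwise there are no such NO instances.

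Let $\Omega=V\times[K]$, and let $H$ be the walk on $\Omega$ that applies $G$ to the vertex and keeps the label. Put
$$R=\lfloor1/\delta\rfloor,\qquad t=\lfloor\rho R\rfloor,\qquad\mathcal U=\Omega^R,\qquad\mathcal Y=\Omega^t.$$
The channel $T$ selects a uniform ordered $t$-tuple of distinct coordinates of $u$ and applies $H$ independently to each. It has polynomial size.

**Lemma 2.** *In the YES case there are disjoint sets $U_1,\dots,U_K\subseteq\mathcal U$ with $\mu(U_k)\ge1/(6K)$ and $\|T1_{U_k}\|^2/\mu(U_k)\ge\rho e^{\rho-1}-o(1)$ as $\eta\to0$.*

*Proof.* Let $V_0$ be the non-expanding set. Let $U_k\subseteq\mathcal U$ and $Y_k\subseteq\mathcal Y$ consist of the tuples with exactly one coordinate in $V_0\times[K]$, that coordinate having label $k$. Then
$$\mu(U_k)=R\delta(1-\delta)^{R-1}/K\ge1/(6K),\qquad\mu(Y_k)=t\delta(1-\delta)^{t-1}/K.$$

Condition on $u\in U_k$. The special coordinate is selected with probability $t/R$, and it then stays in $V_0$ with probability at least $1-\eta$. Each other selected coordinate enters $V_0$ with probability at most $\eta\delta/(1-\delta)\le\eta/(R-1)$. So $y\in Y_k$ with probability at least $(1-2\eta)t/R$. By Cauchy–Schwarz,
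$$\frac{\|T1_{U_k}\|^2}{\mu(U_k)}\ge\frac{\langle T1_{U_k},1_{Y_k}\rangle^2}{\mu(U_k)\mu(Y_k)}\ge(1-2\eta)^2\,\frac tR\,(1-\delta)^{R-t}.$$
The right side tends to $\rho e^{\rho-1}$. □

**Lemma 3.** *In the NO case, every $g:\Omega\to[0,1]$ with $Eg\le6\delta$ satisfies $\|Hg\|^2\le324K^2\eta^{1/3}\delta$.*

*Proof.* If $A\subseteq V$ has measure at most $M\delta$ with $M\ge1$, then
$$\langle1_A,G1_A\rangle\le2\eta M^2\delta.\tag{2}$$
For $\mu(A)\le\delta$, this follows by enlarging $A$ to measure $\delta$. Otherwise take a random subset of $A$ of measure $\delta$, which keeps each edge of $A$ with probability at least $1/(2M^2)$.

Now let $\mu(A)\le\delta$, $z=\eta^{1/3}$ and $B=\{G1_A>z\}$. Then $\mu(A\cup B)\le2\delta/z$, and (2) gives
$$\|G1_A\|^2\le z\delta+\langle1_B,G1_A\rangle\le9\eta^{1/3}\delta.$$
For each label $k$, the function $g(\cdot,k)/(6K)$ has values in $[0,1]$ and mean at most $\delta$. It is therefore a convex combination of indicators of such sets $A$. The claim follows by convexity and averaging over $k$. □

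**Lemma 4.** *Fix $\mu_0>0$ and let $\eta$ be sufficiently small. In the NO case, every $h:\mathcal U\to[0,1]$ with mean $m\ge\mu_0$ satisfies $\|Th\|^2\le6m^{1+\sigma}$.*

*Proof.* Symmetrizing $h$ does not change $Th$, so assume that $h$ is symmetric. Draw $y_j$ by applying $H$ to $u_j$, independently for all $j\le R$. Put
$$p_j=E[h(u)\mid y_1,\dots,y_j],\qquad q_j=Ep_j^2.$$
Then $(p_j)$ is a martingale, $m^2\le q_j\le m$, and $\|Th\|^2=q_t$.

*One step.* Fix $j\le R/2$ and $y_1,\dots,y_j$ with $p=p_j>0$. (If $p_j=0$, the next increment is zero.) The coordinates $u_{j+1},\dots,u_R$ are still independent and uniform. The function
$$h'=E[h\mid y_1,\dots,y_j,u_{j+1},\dots,u_R]$$
is symmetric in these coordinates, has values in $[0,1]$, and has mean $p$. With $f(b)=E[h'\mid u_{j+1}=b]$, we have $p_{j+1}=Hf(y_{j+1})$.

The density $h'/p$ has relative entropy at most $\ln(1/p)$, and each of its $R-j$ marginals is $f/p$. Relative entropy with respect to a product measure is at least the sum over the marginals. Hence, with $\phi(z)=z\ln z-z+1$,
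$$E\,\phi(f/p)\le2\ln(1/p)/R.$$
We have $\phi(z)\ge(z-1)^2/3$ on $[0,2]$ and $\phi(z)\ge(z-1)/3$ for $z\ge2$. Write $f-p=f_1+f_2$, where $f_1$ is its restriction to $\{f\le2p\}$. Then $0\le f_2\le1$, and
$$\|f_1\|^2\le\frac{6p^2\ln(1/p)}R,\qquad Ef_2\le\frac{6p\ln(1/p)}R\le\frac3R\le6\delta.$$
Apply Lemma 3 to $f_2$, and put $\xi=648K^2\eta^{1/3}$. The conditional variance of $p_{j+1}$ is
$$\|H(f-p)\|^2\le2\|f_1\|^2+2\|Hf_2\|^2\le\frac{12p^2\ln(1/p)+\xi}R.$$

*Iteration.* Since $p^2\ln(1/p)\le p^2\ln(1/m)+m^2$ and $m^2\le q_j$, we obtain
$$q_{j+1}\le q_j\Big(1+\frac{12\ln(e/m)}R\Big)+\frac\xi R.$$
Take $\eta$ so small that $\xi\le\mu_0^2$. As $q_0=m^2$, it follows that
$$q_j\le2m^2(e/m)^{12j/R}\qquad(j\le R/2).\tag{3}$$
For $\rho\le1/12$ this gives $q_t\le6m^{2-12\rho}$, which settles the case $\sigma=1-12\rho$.

*General $\rho$.* The Hoeffding decomposition [23, Ch. 8] of the symmetric function $p_R(y_1,\dots,y_R)$ gives numbers $s_d\ge0$ with $q_j=\sum_d\binom jds_d$ for all $j$. Let $j_0=\lfloor R/24\rfloor$ and $d_0=\lfloor\ln(1/m)/16\rfloor$. By (3), $q_{j_0}\le4m^{3/2}$. For small $\eta$ we have $d_0\le R/50$, so
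$$\binom td\le\binom Rd\le50^d\binom{j_0}d\qquad(d\le d_0).$$
For $d>d_0$ we use $\binom td\le\rho^d\binom Rd$. Therefore
$$q_t\le50^{d_0}q_{j_0}+\rho^{d_0+1}q_R\le4m^{5/4}+m^{1+(1-\rho)/16}\le5m^{1+(1-\rho)/16}.\qquad\square$$

### B.3 Removing Tiny Clusters

*Proof of Theorem A1.* Suppose that an algorithm performs the task. Fix a rational $s$ with
$$\sqrt{K/r}+4.5K^{(1-\sigma)/2}\le\sqrt s\le\sqrt{K/r}+5K^{(1-\sigma)/2}.$$
We choose $\mu_0$ small, with $6K(2\mu_0)^\sigma\le1$, and then choose $\eta$ small.

For $W\subseteq\mathcal U$, let $T_W$ be the channel that first replaces any $u\in W$ by a uniform element of $W$ and then applies $T$. For nonempty $W$, it is realized by taking $|W|$ copies of each edge at a vertex outside $W$, and giving every $u\in W$ one copy of each edge that leaves $W$. It is biregular, so its ensemble $\Pi_W$ is balanced and has polynomial size.

Call $A\subseteq\mathcal U$ *exceptional* if $\mu(A)<\mu_0$ and $\|T1_A\|^2>\mu(A)/K$. Start with $W=\emptyset$ and repeat the following steps.

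1. Run the algorithm on $\Pi_W$. Answer NO unless it returns, within its time bound, a partition with $N(\pi)>s$.
2. Compute the functions $h_k$ of Lemma 1. Answer YES if no level set $\{u\notin W:h_k(u)>z\}$, $0\le z<1$, is exceptional.
3. Otherwise add one exceptional level set to $W$. Answer YES if now $\mu(W)\ge\mu_0$.

The procedure stops within $|\mathcal U|$ rounds.

*YES case.* In Step 1 we always have $\mu(W)<\mu_0$. Also $T_W1_{U_k\setminus W}=T1_{U_k\setminus W}$. So the cluster $C=\{x:u\in U_k\setminus W\}$ satisfies
$$\sqrt{a(C)}\ge\|T1_{U_k}\|/\sqrt{\mu(U_k)}-\sqrt{6K\mu_0}.$$
Take $K-1$ such clusters and the remainder. By Lemma 2, $\Pi_W$ satisfies the promise when $\mu_0$ and $\eta$ are small. The procedure thus never answers NO.

*NO case, Step 3.* The set $W$ is a disjoint union of exceptional sets and $T$ is nonnegative, so $\|T1_W\|^2>\mu(W)/K$. If Step 3 answered YES, then $\mu_0\le\mu(W)<2\mu_0$. Lemma 4 would give $1/K<6(2\mu_0)^\sigma$, a contradiction.

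*NO case, Step 2.* Suppose that no level set is exceptional. By Lemma 4, every level set $A$ then satisfies
$$\|T1_A\|\le\sqrt{\mu(A)/K}+\sqrt6\,\mu(A)^{(1+\sigma)/2}.$$
The right side is concave and increasing in $\mu(A)$. Integrating over $z$ gives the same bound for $\|T(h_k1_{W^c})\|$, with $\mu_k$ in place of $\mu(A)$. Since $\sum_k\mu_k^\sigma\le K^{1-\sigma}$,
$$\Big(\sum_k\|T(h_k1_{W^c})\|^2/\mu_k\Big)^{1/2}\le1+\sqrt6\,K^{(1-\sigma)/2}.$$

If $W\ne\emptyset$, let $\bar h_k$ be the average of $h_k$ on $W$. Then $T_Wh_k=T(h_k1_{W^c})+\bar h_kT1_W$. As $\mu_k\ge\bar h_k\mu(W)$ and $\|T1_W\|^2\le\mu(W)$,
$$\sum_k\bar h_k^2\,\|T1_W\|^2/\mu_k\le\sum_k\bar h_k=1.$$
Lemma 1, applied to $T_W$, now yields
$$\sqrt{N(\pi)}\le\sqrt{K/r}+2+\sqrt6\,K^{(1-\sigma)/2}\le\sqrt s,$$
so Step 1 would already have answered NO. The procedure thus never answers YES.

For a randomized algorithm, repeat each call polynomially many times and keep the best partition. □

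*Proof of Theorem 2.* Take $\rho=1-\epsilon/4$ and $\gamma=\epsilon/2$. Then $\rho e^{\rho-1}\ge\rho^2\ge1-\epsilon/2$. Since $K\ge2/\epsilon$, the promise in Theorem A1 implies $\mathrm{OPT}\ge(1-\epsilon)K$. Also $\sigma\ge\epsilon/64$, so $5K^{-\sigma/2}\le\epsilon/3$. The threshold in Theorem A1 is therefore at most $K(r^{-1/2}+\epsilon/3)^2\le(1/r+\epsilon)K$. □

## Appendix C: Proof of Theorem 3

Write $\ell=\ln(2K/r)$ and $\alpha=\alpha(r,K)$. Note that $\ln2\le\ell\le\ln K$ and $\alpha\ge1$.

*Proof of (a).* Apply Theorem A1 with $\rho=\ell/(12\ln K)$. Then $K^{1-\sigma}\le2K/r$, so the threshold is at most $66K/r$. For small $\gamma$, the promise gives $\mathrm{OPT}\ge\rho K/6$. The quotient of these bounds is $\alpha/4752$. □

For (b) we first give a rounding lemma. As is customary, we treat eigenvectors and Gaussian samples as exact real numbers.

**Lemma 5.** *Let $K\ge17$, and let $\mathbf S'\succeq0$ satisfy $0\le\mathbf S'\le\mathbf S$ entrywise. Suppose that the eigenvalues of $P=\mathbf D^{-1}\mathbf S'$ are at most $\lambda$, and that the $K$ largest sum to at least $b\lambda K$, where $b,\lambda>0$. Then a randomized polynomial-time algorithm finds a partition into at most $K$ clusters with*
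$$E\,N(\pi)\ge\frac\lambda{170}\big(K^{b/16}-1\big).$$

*Proof.* We work in $L^2(\nu)$ with $\nu=w/w(X)$. Put $Q=\mathbf S'/w(X)$ and $\mathcal R(\varphi)=\langle\varphi,P\varphi\rangle/\|\varphi\|^2$. Let $L=\lfloor\frac14\log K\rfloor$ and $m=4^L$. Let $F:X\to\mathbb R^m$ list the top $m$ orthonormal eigenfunctions, and put $g(x)=\|F(x)\|$, so that $\|g\|^2=m$. We ignore points with $g=0$. Let $\kappa_{xy}$ be the cosine of the angle between $F(x)$ and $F(y)$.

*Cells.* Cut $\mathbb R^m$ by $L$ independent random hyperplanes through the origin. Write $x\sim y$ if $F(x)$ and $F(y)$ share a cell, and let $\varphi_z$ be the restriction of $g$ to a nonempty cell $z$. With $M(x)=\sum_{x'\sim x}\nu(x')g(x')^2$,
$$\sum_z\mathcal R(\varphi_z)=\sum_{x,y}Q(x,y)g(x)g(y)\frac{1[x\sim y]}{M(x)}.$$

Put $s_{xy}=\frac2\pi\arcsin\kappa_{xy}$. One hyperplane keeps two points together with probability $(1+s_{xy})/2$, and three with probability $(1+s_{xy}+s_{xx'}+s_{yx'})/4$. Hence, if $\kappa_{xy}\ge0$,
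$$\Pr[x'\sim x\mid x\sim y]\le2^{-L}(1+|\kappa_{xx'}|+|\kappa_{yx'}|)^L.$$
Orthonormality gives $\sum_{x'}\nu(x')g(x')^2\kappa_{xx'}^2=1$. So the points $x'$ for which $|\kappa_{xx'}|$ or $|\kappa_{yx'}|$ exceeds $1/L$ have $\nu g^2$-mass at most $2L^2$. Therefore
$$E[M(x)\mid x\sim y]\le e^22^{-L}m+2L^2\le10\cdot2^L.$$

Let $\psi(\kappa)=(1+\max\{\kappa,0\}/2)^L-1$. By Jensen's inequality, every pair satisfies $E\big[1[x\sim y]/M(x)\big]\ge\psi(\kappa_{xy})/(10m)$. The weights $\omega_{xy}=Q(x,y)g(x)g(y)/(\lambda m)$ sum to at most 1. Moreover, $\sum\omega_{xy}\kappa_{xy}$ is the mean of the top $m$ eigenvalues divided by $\lambda$, which is at least $b$. Since $\psi$ is convex and nondecreasing with $\psi(0)=0$,
$$E\sum_z\mathcal R(\varphi_z)\ge\frac\lambda{10}\psi(b)\ge\frac\lambda{10}\big(K^{b/16}-1\big).\tag{4}$$
The last step uses $b\le1$, $1+b/2\ge2^{b/2}$ and $L\ge\frac18\log K$.

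*Level sets.* Consider a cell with $\mathcal R=\mathcal R(\varphi_z)\ge2^{-L}$. Let $I_j=\{2^j\le\varphi_z<2^{j+1}\}$ and $\varphi=\sum_j2^j1_{I_j}$, so that $\mathcal R(\varphi)\ge\mathcal R/4$. The row sums of $Q$ are at most $\nu$. Hence pairs whose levels differ by more than $L+3$ contribute at most $2^{-L-3}\le\mathcal R/8$ to $\mathcal R(\varphi)$.

Group the levels into consecutive blocks of $2L+6$, with a random offset. Each remaining pair stays in one block with probability at least $1/2$. So for some offset and block, the restriction of $\varphi$ has Rayleigh quotient at least $\mathcal R/16$. The compression of $P$ to the span of the $1_{I_j}$ in this block is positive semidefinite, so its trace is at least $\mathcal R/16$. That trace is at most $\sum_ja(I_j)$, summed over the nonempty levels of the block.

Collect these sets from all such cells. There are at most $2^L(2L+6)\le K-1$ of them. Together with the remainder they form a partition with $16N(\pi)\ge\sum_z\mathcal R(\varphi_z)-1$. Since $N(\pi)\ge1$, we get $17N(\pi)\ge\sum_z\mathcal R(\varphi_z)$, and (4) completes the proof. □

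*Proof of (b).* For $K\le16$ any partition suffices, so let $K\ge17$. We describe several candidate partitions and return the best.

Let $s\ge\max_i\Gamma_i$ be the value found by Algorithm 1. For a basic cluster $c$, put $v_c=\max_{\emptyset\ne A\subseteq c}v(A)$, which is attained by a prefix in weight order. In each basic partition, call the $K-1$ clusters with the largest $v_c$ *heavy* and any others *light*. A light cluster has $v_c\le\tau:=2s/K$, and hence
$$|\{x\in c:w(x)\le z\}|\le\tau z\qquad\text{for all }z>0.\tag{5}$$
Split the numerators of $N$ accordingly, as $N=N^{\rm h}+N^{\rm l}$, and let $\pi^*$ be optimal.

*Heavy part.* Let $b(x)$ be the indicator vector of the heavy clusters containing $x$. It takes at most $K^r$ values, and
$$N^{\rm h}(\pi)=\sum_{C\in\pi}\max_m\sum_{x\in C}\big(2\langle b(x),m\rangle-w(x)\|m\|^2\big).$$
As in Appendix A, some maximizer cuts the instances with a given $b(x)$, sorted by weight, into at most $K$ intervals. For fixed $r$ and $K$ we can therefore maximize $N^{\rm h}$ by enumeration. This gives ratio 2 if $N^{\rm h}(\pi^*)\ge\mathrm{OPT}/2$.

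*Light part.* Otherwise put $\theta=r\tau$ and write $N^{\rm l}(\pi^*)=\beta\theta K$. Then
$$\mathrm{OPT}\le2\beta\theta K=4\beta rs.\tag{6}$$
If $\beta\le1/\ln K$, Algorithm 1 has ratio $O(\alpha)$. Assume that $\beta>1/\ln K$, and let $J=\lceil\log(4\ln K)\rceil$.

Count the pairs whose weights differ by a factor of at least $2^J$ from their heavier member. By (5), they contribute at most $2\theta2^{-J}\le\beta\theta/2$ to each cluster's term in $N^{\rm l}$. Now group the scales $\lfloor\log w(x)\rfloor$ into consecutive blocks of $2J$, and let
$$\mathbf S'=\sum_{c\ \rm light}\ \sum_B1_{c\cap B}1_{c\cap B}^\top,$$
where $B$ ranges over the sets of instances in each block. Every other pair lies in one block for at least half of the $2J$ offsets, all of which we try. For some offset, the objective of $\pi^*$ with $\mathbf S'$ in the numerators is thus at least $\beta\theta K/4$. The sum of the top $K$ eigenvalues of $\mathbf D^{-1}\mathbf S'$ is at least as large.

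A block contains at most $M=\min\{2J,\,2+\log\Delta\}$ nonempty scales. By (5), each contributes at most $2\tau$ to $\sum_{x\in c\cap B}1/w(x)$. Cauchy–Schwarz then gives $f^\top\mathbf S'f\le2M\theta\,f^\top\mathbf Df$ for all $f$. Lemma 5 with $\lambda=2M\theta$ and $b=\beta/(8M)$ yields
$$E\,N(\pi)\ge\frac{M\theta}{85}(e^z-1),\qquad z=\frac{\beta\ln K}{128M}.$$

If $z\le2\ell$, then (6) shows that Algorithm 1 has ratio at most $1024M\alpha$. If $z>2\ell$, then $e^z-1\ge ze^{z/2}\ge2zK/r$, and so
$$E\,N(\pi)\ge\frac{\beta\theta K\ln K}{5440\,r}\ge\frac{\ln K}{10880\,r}\,\mathrm{OPT}.$$
In both cases the ratio is $O(M\alpha)$, as claimed. □

## Appendix D: Proof of Theorem 4

*Upper bounds.* The matrix $\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$ has norm 1 and is a sum of $r$ positive semidefinite matrices, one for each basic partition. The nonzero eigenvalues of the $i$th are $e_c=\sum_{x\in c}1/w(x)$ for $c\in\pi_i$. Let $E_i$ be the sum of its $K-1$ largest eigenvalues. Ky Fan's inequality gives $\mathrm{REL}\le1+\sum_iE_i$.

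For equal weights we have $e_c=v(c)$, so $E_i\le\Gamma_i$. Theorem 1 then gives $\mathrm{REL}\le rN(\hat\pi)\le r\cdot\mathrm{OPT}$.

For arbitrary weights, let $v_c\le1$ be as in Appendix C. The $j$th smallest weight in $c$ is at least $\max\{j/v_c,\,|c|\}$. Hence
$$e_c\le\int_0^{|c|}\min\Big\{\frac{v_c}z,\frac1{|c|}\Big\}\,dz=v_c\ln\frac e{v_c}\le v_c\ln K+\frac1K.$$
So $E_i\le\Gamma_i\ln K+1$. As $\Gamma_i\le\mathrm{OPT}$ and $\mathrm{OPT}\ge1$, we obtain $\mathrm{REL}\le r(2+\ln K)\,\mathrm{OPT}$.

*The example for (a).* Let $\mathcal U=\mathcal Y=\{\pm1\}^K$, and let $\rho<1$ have a rational square root. Take the ensemble of the channel that flips each bit independently with probability $(1-\sqrt\rho)/2$.

The hypercontractive inequality [23, Ch. 9] states that $\|Th\|_2\le\|h\|_{1+\rho}$. Hence $\|Th_k\|^2/\mu_k\le\mu_k^{(1-\rho)/(1+\rho)}$. Lemma 1 and concavity give
$$\mathrm{OPT}\le\big(\sqrt{K/r}+K^{\rho/(1+\rho)}\big)^2=(1/r+o(1))K\qquad(K\to\infty).$$

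The matrix $\mathbf Z(x,x')=\langle u,u'\rangle^2/(Kn)$ is feasible for the semidefinite program. Its value is $E\langle u,u'\rangle^2/K$, where $u$ and $u'$ are independent noisy copies of one uniform $y$. Since $E\langle u,u'\rangle=\rho K$, this value is at least $\rho^2K$. It remains to choose $\rho^2\ge1-\epsilon$.

*The example for (b).* The edges of a bipartite multigraph form an ensemble with $r=2$. Its basic clusters are the stars of the vertices, and the weight of an edge is the sum of the degrees of its ends.

Let $J=\lfloor\frac12\log K\rfloor$ and $B=2^J$. For each $j\in[J]$, take a path $u_{j,0},\dots,u_{j,2K+1}$, with a bundle of $2^jB^l$ parallel edges between $u_{j,l-1}$ and $u_{j,l}$. For each $k\in[K]$, add a hub that is joined to every $u_{j,2k}$ by a bundle of $2^jB^{2k}$ edges. This graph is bipartite, with the vertices $u_{j,l}$ of even $l$ on one side.

For $l\le2K$, the degree of $u_{j,l}$ lies between $2^jB^{l+1}$ and $2^{j+1}B^{l+1}$. Hub $k$ has degree at most $2B^{2k+1}$. So the edges of a hub bundle of size $m$ have weight at most $3Bm$, and the star of each hub has $e_c\ge J/(3B)$. These $K$ stars belong to one basic partition, and therefore
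$$\mathrm{REL}\ge KJ/(3B).$$

On the other hand, the edges of a bundle of size $m$ have weight at least $Bm$, unless it is the last bundle of a path. Call the $2J$ ends of the last bundles *special*. The star of any other vertex contains at most $3z/B$ edges of weight at most $z$. Indeed, a path vertex has at most three bundles, and the bundle sizes at a hub form a geometric sequence with ratio 2.

The $i$th smallest weight in such a star is thus at least $iB/3$, so each of its subsets $A$ satisfies $|A|^2\le6w(A)/B$. Every edge lies in two stars, so these stars contribute at most $12/B$ to any $a(C)$. A special star $c$ contributes at most $\sum_{C\in\pi}|C\cap c|/|c|=1$ to $N(\pi)$. Since $J\le B\le K/B$,
$$\mathrm{OPT}\le12K/B+2J\le14K/B.$$
Hence $\mathrm{REL}/\mathrm{OPT}\ge J/42$. □
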